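\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\hb}{\mathbf{h}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\hth}{\widehat{\boldsymbol{\theta}}}
\newcommand{\hS}{\widehat{\boldsymbol{\Sigma}}}
\newcommand{\hbeta}{\widehat{\beta}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
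\newcommand{\PP}{\mathbb{P}}
\newcommand{\Reg}{\mathrm{Regret}}

\title{An Elementary Proof of the Variance-Aware Regret Bound\\ for Contextual Dueling Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a contextual dueling bandit, the learner sees only which of two chosen arms wins a noisy comparison. Di, Jin, Wu, Zhao, Farnoud and Gu showed that their algorithm \texttt{VACDB} has regret $\widetilde O\big(d\sqrt{\sum_{t=1}^T\sigma_t^2}+d\big)$, where $d$ is the dimension and $\sigma_t^2$ is the unknown variance of the $t$-th comparison. Their analysis rests on a Freedman-type inequality for self-normalized martingales, a further concentration argument for the variance estimates, and Brouwer's invariance of domain theorem. We prove the same theorem, for the same algorithm, in about two pages and without these tools. We measure the estimation error against the realized squared noise instead of the variance. A square-root potential bounds this error, and the triangle inequality then justifies the confidence radius. The only tail bound used is Markov's inequality.
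\end{abstract}

\section{Introduction}
Preference feedback is modeled by dueling bandits \citep{yue}, in which each round consists of a comparison between two arms. In the contextual version \citep{saha,bengs}, arms are vectors in $\RR^d$ and the winning probability is a generalized linear function of their difference. The worst-case regret over $T$ rounds is of order $d\sqrt T$, up to logarithms.

\citet{di} refined this rate. Their algorithm \texttt{VACDB} replaces $T$ by the total variance of the comparisons, at an additive cost linear in $d$, and it is not told the variances. Most of their analysis goes into showing that a confidence radius computed from residuals is valid and not too large. They bound the estimation error by the conditional variances, using a theorem of \citet{zhao}. They then compare the variances with the squared noise in both directions, and finally compare the squared noise with the residuals. The algorithm itself never uses the conditional variances, which suggests a question:
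\begin{quote}
\emph{Can the confidence radius be justified without passing through the variances?}
\end{quote}
It can, and doing so removes most of the proof. Our contributions are the following.
\begin{itemize}
\item We prove Theorem 5.1 of \citet{di} with the algorithm, its constants, the failure probability and the dependence on the link function unchanged. No result from the bandit or martingale concentration literature is assumed.
\item We bound the self-normalized noise by the realized squared noise through a one-step inequality that telescopes along every sample path. After this, the analysis of the algorithm is deterministic. The variances enter once, in the last step, and may depend on the arms played.
\end{itemize}

\paragraph{Notation}
Vectors and matrices are set in bold, $\|\xb\|_{\mathbf M}=\sqrt{\xb^\top\mathbf M\xb}$, and $\succeq$ is the positive semidefinite order. We write $[n]=\{1,\dots,n\}$. Logarithms are natural unless a base is shown, and $\widetilde O$ suppresses logarithmic factors.

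\section{Related Work}
\noindent\textbf{Dueling Bandits.}
The model below is that of \citet{saha} and \citet{bengs}. The theorem and the algorithm are due to \citet{di}. Subsequent work includes variance-aware neural dueling bandits \citep{oh} and dueling bandits with general function classes \citep{zhang}. These papers study other algorithms, and we know of no second proof of the theorem for \texttt{VACDB}.

\medskip\noindent\textbf{Variance-Aware Bandits.}
\citet{zhou} treated linear bandits with known variances. For unknown variances, \citet{zhao} introduced \texttt{SAVE}, which adds weights and a residual-based radius to the layered elimination of \citet{auer} and \citet{chu}. \texttt{VACDB} adapts this design to duels. \citet{jun} obtained the same rate for linear bandits with an optimistic algorithm, whose confidence sets use realized prediction losses and a regret equality.

\medskip\noindent\textbf{Martingale Inequalities.}
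The closest relative of our concentration lemma is due to \citet{mgr}. They combine the monotonicity of the Gram matrix, which we also use, with the hyperbolic cosine method of \citet{pinelis}. Reducing a vector tail bound to a scalar one by a pathwise inequality is an idea found in \citet{rakhlin}, and square-root potentials appear in the pathwise Davis inequality of \citet{beiglbock}. We use $\log(1+x)\ge x-x^2$ as in \citet{cesa}. Inequalities of this type also underlie empirical Bernstein bounds \citep{howard,mr}.

\section{Problem Setup}
In round $t\in[T]$ the learner receives a finite set $\cA_t\subset\RR^d$, which may depend on the past. It picks $\xb_t,\yb_t\in\cA_t$ and observes $o_t\in\{0,1\}$. Put $\zb_t=\xb_t-\yb_t$, and let $\cF_t$ be the $\sigma$-field of everything that happens before $o_t$ is revealed. For an unknown $\bth^*$ and a known link $\mu$ with $\mu(x)+\mu(-x)=1$,
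\[
\PP(o_t=1\mid\cF_t)=p_t=\mu(\zb_t^\top\bth^*).
\]
The noise $\epsilon_t=o_t-p_t$ satisfies $|\epsilon_t|\le1$ and $\EE[\epsilon_t\mid\cF_t]=0$. We write $\sigma_t^2=\EE[\epsilon_t^2\mid\cF_t]$. The assumptions are those of \citet{di}.

\begin{assumption}\label{as:bounded}
We have $\|\bth^*\|_2\le1$, and every arm has Euclidean norm at most a constant $A$.
\end{assumption}
\begin{assumption}\label{as:link}
The function $\mu$ has a derivative on $\RR$, and $0<\kappa_\mu\le\dot\mu\le L_\mu$.
\end{assumption}

As in the original proof, Assumption~\ref{as:link} is used on the whole line, so $\mu$ is a probability only at the arguments that can occur. The logistic link satisfies it once continued linearly outside $[-2A,2A]$. This leaves the law of the feedback unchanged, and the estimator is then computed with the continued link.

With $\xb_t^*$ a maximizer of $\xb^\top\bth^*$ over $\cA_t$, the regret is
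\[
\Reg(T)=\sum_{t=1}^T r_t,\qquad r_t=\tfrac12(2\xb_t^*-\xb_t-\yb_t)^\top\bth^*\in[0,2A].
\]

\section{Algorithm}
\subsection{Overview of the Algorithm}
Fix $T\ge2$ and $\delta\in(0,1/2)$, and set
\[
\alpha=T^{-3/2},\qquad L=\lceil\log_2(1/\alpha)\rceil,\qquad \rho_\ell=2^{-\ell},\qquad \iota_t=\log(4t^2L/\delta).
\]
Note that $1\le\iota_t\le\iota_{t+1}\le2\iota_t$. Algorithm~\ref{alg} restates \texttt{VACDB}. The set $\Psi_{t,\ell}$ consists of the rounds before $t$ that explored in layer $\ell$. Since $\rho_L\le\alpha$, no elimination occurs in layer $L$, so every round ends by exploiting or exploring.

\begin{algorithm}[ht]
\caption{\texttt{VACDB} \citep{di}}\label{alg}
\begin{algorithmic}[1]
\STATE For $\ell\in[L]$: $\Psi_{1,\ell}=\emptyset$, $\hS_{1,\ell}=\rho_\ell^2\Ib$, $\hth_{1,\ell}=\mathbf 0$, $\hbeta_{1,\ell}=\rho_\ell(1+1/\kappa_\mu)$.
\FOR{$t=1,\dots,T$}
\STATE Start with $\cA_{t,1}=\cA_t$.
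\FOR{$\ell=1,2,\dots$, until a pair has been played}
\STATE Let $D=\max_{\xb,\yb\in\cA_{t,\ell}}\|\xb-\yb\|_{\hS_{t,\ell}^{-1}}$.
\IF{$D\le\alpha$}
\STATE \emph{Exploit:} play a pair in $\cA_{t,\ell}$ maximizing $(\xb+\yb)^\top\hth_{t,\ell}+\hbeta_{t,\ell}\|\xb-\yb\|_{\hS_{t,\ell}^{-1}}$.
\ELSIF{$D\le\rho_\ell$}
\STATE \emph{Eliminate:} $\cA_{t,\ell+1}=\{\xb\in\cA_{t,\ell}:\xb^\top\hth_{t,\ell}\ge\max_{\yb\in\cA_{t,\ell}}\yb^\top\hth_{t,\ell}-\rho_\ell\hbeta_{t,\ell}\}$.
\ELSE
\STATE \emph{Explore:} play a pair in $\cA_{t,\ell}$ with $\|\zb_t\|_{\hS_{t,\ell}^{-1}}>\rho_\ell$, and set $w_t=\rho_\ell/\|\zb_t\|_{\hS_{t,\ell}^{-1}}$.
\STATE Set $\Psi_{t+1,\ell}=\Psi_{t,\ell}\cup\{t\}$ and $\hS_{t+1,\ell}=\hS_{t,\ell}+w_t^2\zb_t\zb_t^\top$.
\STATE Obtain $\hth_{t+1,\ell}$ from \eqref{eq:mle} and $\hbeta_{t+1,\ell}$ from \eqref{eq:radius}.
\ENDIF
\ENDFOR
\STATE Every layer that did not explore keeps its $\Psi$, $\hS$, $\hth$ and $\hbeta$.
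\ENDFOR
\end{algorithmic}
\end{algorithm}

All we need about the weights is that
\begin{equation}\label{eq:weights}
0<w_s\le1\quad\text{and}\quad\|w_s\zb_s\|_{\hS_{s,\ell}^{-1}}=\rho_\ell\qquad\text{for }s\in\Psi_{T+1,\ell}.
\end{equation}

\subsection{Regularized MLE}
The estimate $\hth_{t,\ell}$ solves
\begin{equation}\label{eq:mle}
\kappa_\mu\rho_\ell^2\bth+\sum_{s\in\Psi_{t,\ell}}w_s^2\big(\mu(\zb_s^\top\bth)-o_s\big)\zb_s=\mathbf 0.
\end{equation}
The left side is the gradient of $\frac12\kappa_\mu\rho_\ell^2\|\bth\|_2^2+\sum_s w_s^2\int_0^{\zb_s^\top\bth}(\mu(x)-o_s)\,dx$. This function is strongly convex because $\mu$ increases, so there is exactly one solution.

\subsection{Variance-Aware Confidence Radius}
Immediately after an update of layer $\ell$, its radius is
\begin{equation}\label{eq:radius}
\hbeta_{t,\ell}=\frac{\rho_\ell}{\kappa_\mu}\Big[16\sqrt{(8\hV_{t,\ell}+18\iota_{t+1})\iota_t}+6\iota_t\Big]+2\rho_\ell,
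\end{equation}
where
\begin{equation}\label{eq:var}
\hV_{t,\ell}=\begin{cases}
\sum_{s\in\Psi_{t,\ell}}w_s^2\big(o_s-\mu(\zb_s^\top\hth_{t,\ell})\big)^2,&2^\ell\ge64(L_\mu/\kappa_\mu)\sqrt{\iota_{t+1}},\\
|\Psi_{t,\ell}|,&\text{otherwise.}
\end{cases}
\end{equation}

\section{Main Results}
\subsection{Variance-Aware Regret Bound}
\begin{theorem}[{\citealp[Theorem 5.1]{di}}]\label{thm}
Under Assumptions~\ref{as:bounded} and~\ref{as:link}, Algorithm~\ref{alg} satisfies
\[
\Reg(T)=\widetilde O\Bigg(\frac d{\kappa_\mu}\sqrt{\sum_{t=1}^T\sigma_t^2}+d\Big(\frac{L_\mu^2}{\kappa_\mu^2}+\frac1{\kappa_\mu}\Big)\Bigg)
\]
on an event of probability at least $1-2\delta$.
\end{theorem}

\begin{remark}
The proof gives the explicit bound \eqref{eq:explicit}, which displays all constants, including $A$. That bound holds with probability $1-\delta$ and involves the realized noise $\sum_t\epsilon_t^2$ in place of $\sum_t\sigma_t^2$.
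\end{remark}

\begin{remark}
The difficulty lies in keeping the additive term linear in $d$. Indeed, $|p_t-\frac12|\le2L_\mu r_t$, so $\sigma_t^2=\frac14-(p_t-\frac12)^2\ge\frac14-L_\mu r_t$, and hence $T\le4\sum_t\sigma_t^2+4L_\mu\Reg(T)$. Any bound $\Reg(T)\le C\sqrt T$ therefore implies $\Reg(T)\le2C\sqrt{\sum_t\sigma_t^2}+4L_\mu C^2$. For $C=\widetilde O(d/\kappa_\mu)$ this gives the leading term of Theorem~\ref{thm}, but with an additive term quadratic in $d$. We do not use this shortcut.
\end{remark}

\subsection{Proof Sketch of Theorem~\ref{thm}}
Ignore logarithms and the constants $A,\kappa_\mu,L_\mu$. Fix a layer and let $Q=\sum_s w_s^2\epsilon_s^2$ be its realized squared noise.

By \eqref{eq:weights}, an exploration moves the normalized noise vector by a step of length $w_s|\epsilon_s|$, and the update of the Gram matrix can only shorten the result. A smoothed norm of this vector thus grows by at most a scalar martingale increment plus a multiple of $w_s^2\epsilon_s^2$. This bounds the estimation error by about $\rho_\ell(\sqrt Q+1)$.

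Outside the first few layers, $\sqrt{\hV}$ and $\sqrt Q$ are the lengths of two vectors whose distance is controlled by the estimation error. They differ by a small fraction of $\sqrt Q+1$. This one comparison shows both that the radius is valid and that it has order $\rho_\ell(\sqrt Q+1)$.

An exploration in layer $\ell$ then costs about $\rho_\ell^2\big(\sqrt{\sum_t\epsilon_t^2}+1\big)$, and there are at most about $d/\rho_\ell^2$ of them. It remains to bound $\sum_t\epsilon_t^2$ by $2\sum_t\sigma_t^2+\log(1/\delta)$. Appendices~\ref{app:thm} and~\ref{app:lemmas} contain the complete proof.

\section{Conclusion}
The regret bound of \texttt{VACDB} follows from a pathwise potential inequality, the triangle inequality and a determinant count, together with Markov's inequality. We have not optimized the logarithmic factors. The term $dL_\mu^2/\kappa_\mu^2$ comes only from the first few layers, and it would be interesting to know whether a different treatment of those layers can reduce it.

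\appendix
\section{Comparison with Prior Works}
We keep the elimination and exploitation arguments of \citet{di}, and the standard determinant count \citep{dani,abbasi}. All three are reproved below. The other steps change as follows.

\begin{center}\small
\begin{tabular}{p{0.22\textwidth}p{0.38\textwidth}p{0.29\textwidth}}
\toprule
Step & \citet{di} & This paper\\
\midrule
Existence of the MLE & Invariance of domain (Appendix D) & Strong convexity\\
Self-normalized noise & Theorem 2.1 of \citet{zhao} & The one-step bound \eqref{eq:step}\\
Noise versus variance & Freedman's inequality, two-sided, at all times and layers (Lemma E.2) & One Markov bound, at time $T$\\
Residuals & Two comparisons with the variances (Lemma E.3) & The triangle inequality \eqref{eq:triangle}\\
\bottomrule
\end{tabular}
\end{center}

The theorem of \citet{zhao} belongs to a line of arguments \citep{dani,zhou} that track the squared norm of the noise vector. The martingale increments then grow with the quantity being bounded, so one truncates them, applies Freedman's inequality, and removes the truncation by induction. With a smoothed norm the increments are bounded by $1$ from the start. The supermartingale of \citet{mgr} also avoids truncation. However, it relies on Pinelis's lemma, and its compensator is a conditional moment, which would still have to be compared with the residuals. The analysis of \citet{jun} concerns a linear model with different estimators and radii.

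Our route also avoids two delicate points in the original proof. First, \citet{jun} observe that the analysis of \citet{zhao} takes the variances to be fixed in advance, whereas here $\sigma_t^2=p_t(1-p_t)$ depends on the pair played. Lemma~\ref{lem:noise} needs no such condition. Second, the proof of Lemma E.5 in \citet{di} bounds each radius by its value at time $T$, although the residuals are recomputed at every update. Lemma~\ref{lem:radius} bounds the radii uniformly in time, so monotonicity is not needed.

\section{Proof of Theorem~\ref{thm}}\label{app:thm}
The noise vector and the realized squared noise of a layer are
\[
\bxi_{t,\ell}=\frac1{\rho_\ell}\sum_{s\in\Psi_{t,\ell}}w_s^2\epsilon_s\zb_s,\qquad
Q_{t,\ell}=\sum_{s\in\Psi_{t,\ell}}w_s^2\epsilon_s^2 .
\]
We also use the function
\[
b_t(v)=1+\frac4{\kappa_\mu}\big(\sqrt{v\iota_t}+\iota_t\big),
\]
which increases in both $t$ and $v$, and the abbreviations
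\[
B=b_{T+1}\Big(\sum_{t=1}^T\epsilon_t^2\Big),\qquad
H=64\frac{L_\mu}{\kappa_\mu}\sqrt{\iota_{T+1}},\qquad
\Lambda=\log(1+16A^2T^4).
\]
Three lemmas are needed, and only the first is probabilistic.

\begin{lemma}\label{lem:noise}
There is an event $\mathcal E$ of probability at least $1-\delta$ on which, for all $t\in[T]$ and $\ell\in[L]$,
\[
\|\bxi_{t,\ell}\|_{\hS_{t,\ell}^{-1}}\le4\big(\sqrt{Q_{t,\ell}\,\iota_t}+\iota_t\big).
\]
\end{lemma}

\begin{lemma}\label{lem:radius}
On $\mathcal E$, for all $t\in[T]$ and $\ell\in[L]$,
\[
\|\hth_{t,\ell}-\bth^*\|_{\hS_{t,\ell}}\le\hbeta_{t,\ell}\le28\sqrt T\,B.
\]
If $2^\ell\ge H$, then moreover $\hbeta_{t,\ell}\le28\rho_\ell B$.
\end{lemma}

\begin{lemma}\label{lem:count}
For every $\ell\in[L]$, we have $\rho_\ell^2|\Psi_{T+1,\ell}|\le2d\Lambda$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm}]
Assume $\mathcal E$. By Lemma~\ref{lem:radius} and Cauchy--Schwarz, for all $\xb,\yb$,
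\begin{equation}\label{eq:diff}
\big|(\xb-\yb)^\top(\hth_{t,\ell}-\bth^*)\big|\le\hbeta_{t,\ell}\|\xb-\yb\|_{\hS_{t,\ell}^{-1}}.
\end{equation}

\emph{Elimination.} Suppose round $t$ eliminates in layer $\ell$ and $\xb_t^*\in\cA_{t,\ell}$. By \eqref{eq:diff}, every score difference within $\cA_{t,\ell}$ is estimated to within $\rho_\ell\hbeta_{t,\ell}$, which is also the elimination threshold. Hence $\xb_t^*$ survives, and
\begin{equation}\label{eq:gap}
(\xb_t^*-\xb)^\top\bth^*\le2\rho_\ell\hbeta_{t,\ell}\qquad\text{for all }\xb\in\cA_{t,\ell+1}.
\end{equation}
By induction on $\ell$, both conclusions hold at every elimination.

\emph{Exploration.} Suppose round $t$ explores in layer $\ell$. If $2^{\ell-1}\ge H$, then $\ell\ge2$, and \eqref{eq:gap} and Lemma~\ref{lem:radius} in layer $\ell-1$ give $r_t\le56\rho_{\ell-1}^2B=224\rho_\ell^2B$. Otherwise $2H\rho_\ell>1$, and $r_t\le2A\le8AH^2\rho_\ell^2$. In either case
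\[
r_t\le8\rho_\ell^2(28B+AH^2).
\]
By Lemma~\ref{lem:count}, the explorations of one layer cost at most $16d\Lambda(28B+AH^2)$.

\emph{Exploitation.} Suppose round $t$ exploits in layer $\ell$. The pair $(\xb_t^*,\xb_t^*)$ was available, so $(2\xb_t^*-\xb_t-\yb_t)^\top\hth_{t,\ell}\le\alpha\hbeta_{t,\ell}$. Applying \eqref{eq:diff} to $(\xb_t^*,\xb_t)$ and $(\xb_t^*,\yb_t)$ gives $r_t\le\frac32\alpha\hbeta_{t,\ell}\le42B/T$.

Summing over all rounds, we obtain on $\mathcal E$
\begin{equation}\label{eq:explicit}
\Reg(T)\le16\,dL\Lambda\,(28B+AH^2)+42B.
\end{equation}

\emph{From noise to variance.} Since $e^x\le1+2x$ on $[0,1]$, we have $\EE[e^{\epsilon_t^2}\mid\cF_t]\le e^{2\sigma_t^2}$, and so $\EE\exp\big(\sum_t(\epsilon_t^2-2\sigma_t^2)\big)\le1$. By Markov's inequality, $\sum_t\epsilon_t^2\le2\sum_t\sigma_t^2+\log(1/\delta)$ with probability at least $1-\delta$. In that case
\[
B\le1+\frac4{\kappa_\mu}\Bigg(\sqrt{2\iota_{T+1}\sum_{t=1}^T\sigma_t^2}+2\iota_{T+1}\Bigg).
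\]
Substitute this into \eqref{eq:explicit}. The factors $L$, $\Lambda$ and $\iota_{T+1}$ are logarithmic, $H^2=\widetilde O(L_\mu^2/\kappa_\mu^2)$, and $1\le L_\mu^2/\kappa_\mu^2$. The stated bound follows with probability at least $1-2\delta$.
\end{proof}

\section{Proof of Lemmas in Appendix~\ref{app:thm}}\label{app:lemmas}
In each proof we fix a layer and drop the index $\ell$.

\subsection{Proof of Lemma~\ref{lem:noise}}
\begin{proof}
If round $s$ explores in this layer, let $\eta_s=w_s\epsilon_s$ and $\ub_s=w_s\zb_s/\rho$. Otherwise let both be zero. Then $\bxi_{s+1}=\bxi_s+\eta_s\ub_s$ and $Q_t=\sum_{s<t}\eta_s^2$. The layer and the weight are determined before $o_s$ is seen, so $\ub_s$ is $\cF_s$-measurable and $\EE[\eta_s\mid\cF_s]=0$. By \eqref{eq:weights}, $|\eta_s|\le1$ and $\|\ub_s\|_{\hS_s^{-1}}\le1$.

Fix an integer $m\ge2$ and define
\[
\Phi_s=\sqrt{m^2+\|\bxi_s\|_{\hS_s^{-1}}^2},\qquad g_s=\frac{\ub_s^\top\hS_s^{-1}\bxi_s}{\Phi_s}.
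\]
The number $g_s$ is $\cF_s$-measurable, and $|g_s|\le1$ by Cauchy--Schwarz. Since $\hS_{s+1}\succeq\hS_s$,
\[
\Phi_{s+1}^2\le m^2+\|\bxi_s+\eta_s\ub_s\|_{\hS_s^{-1}}^2\le\Phi_s^2+2\Phi_sg_s\eta_s+\eta_s^2.
\]
Using $\Phi_s\ge m$, and then $x\le\log(1+x)+x^2$ at $x=g_s\eta_s/m\in[-\frac12,\frac12]$, we get
\begin{equation}\label{eq:step}
\Phi_{s+1}-\Phi_s\le\frac{\Phi_{s+1}^2-\Phi_s^2}{2\Phi_s}
\le g_s\eta_s+\frac{\eta_s^2}{2m}
\le m\log\Big(1+\frac{g_s\eta_s}m\Big)+\frac{3\eta_s^2}{2m}.
\end{equation}
As $\Phi_1=m$, summing over $s<t$ gives
\[
\|\bxi_t\|_{\hS_t^{-1}}\le\Phi_t\le m(1+\log M_{t,m})+\frac{3Q_t}{2m},
\qquad M_{t,m}=\prod_{s<t}\Big(1+\frac{g_s\eta_s}m\Big).
\]
Each factor of $M_{t,m}$ is positive with conditional mean one, so $\EE M_{t,m}=1$. By Markov's inequality,
\[
\PP(1+\log M_{t,m}>2\iota_t)\le e^{1-2\iota_t}=\frac{e\delta^2}{16t^4L^2}\le\frac{\delta}{2t^3L}.
\]
Let $\mathcal E$ be the event that $1+\log M_{t,m}\le2\iota_t$ for all layers, all $t\in[T]$ and all $m\in\{2,\dots,t+1\}$. Its complement has probability at most $\sum_t\delta/(2t^2)\le\delta$.

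On $\mathcal E$, choose $m=2+\lfloor\sqrt{Q_t/\iota_t}\rfloor$. This is at most $t+1$ because $Q_t\le t-1$ and $\iota_t\ge1$. Then
\[
\|\bxi_t\|_{\hS_t^{-1}}\le2m\iota_t+\frac{3Q_t}{2m}\le4\iota_t+\frac72\sqrt{Q_t\iota_t}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:radius}}
\begin{proof}
Write $\hb=\hth_t-\bth^*$ and $E=\|\hb\|_{\hS_t}$, so that $E^2=\rho^2\|\hb\|_2^2+\sum_{s\in\Psi_t}w_s^2(\zb_s^\top\hb)^2$. Before the first update, $E\le\rho\le\hbeta_t\le\rho B$. Between updates, $E$ and $\hbeta_t$ do not change. We may therefore assume that the layer was updated in round $t-1$, so that \eqref{eq:radius} applies.

Since $\iota_{t+1}\le2\iota_t$, the bracket in \eqref{eq:radius} lies between $6$ and $102$ times $(\hV_t\iota_t)^{1/2}+\iota_t$. Thus
\begin{equation}\label{eq:sandwich}
\tfrac32\rho\,b_t(\hV_t)\le\hbeta_t\le26\rho\,b_t(\hV_t).
\end{equation}

Put $\Delta_s=\mu(\zb_s^\top\hth_t)-\mu(\zb_s^\top\bth^*)$. Equation \eqref{eq:mle} reads
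\[
\kappa_\mu\rho^2\hb+\sum_{s\in\Psi_t}w_s^2\Delta_s\zb_s=\rho\,\bxi_t-\kappa_\mu\rho^2\bth^*.
\]
Take the inner product with $\hb$. As $\Delta_s\zb_s^\top\hb\ge\kappa_\mu(\zb_s^\top\hb)^2$ and $\rho|\hb^\top\bth^*|\le\rho\|\hb\|_2\le E$, we find $\kappa_\mu E^2\le\rho E\big(\|\bxi_t\|_{\hS_t^{-1}}+\kappa_\mu\big)$. On $\mathcal E$ this gives
\begin{equation}\label{eq:error}
E\le\rho\,b_t(Q_t).
\end{equation}

In the first case of \eqref{eq:var}, $\hV_t^{1/2}$ and $Q_t^{1/2}$ are the Euclidean norms of $(w_s(\epsilon_s-\Delta_s))_{s\in\Psi_t}$ and $(w_s\epsilon_s)_{s\in\Psi_t}$. By the triangle inequality, they differ by at most $(\sum_sw_s^2\Delta_s^2)^{1/2}\le L_\mu E$. By \eqref{eq:error} and the condition defining this case,
\begin{equation}\label{eq:triangle}
\big|b_t(\hV_t)-b_t(Q_t)\big|\le\frac{4L_\mu\sqrt{\iota_t}}{\kappa_\mu}\,\rho\,b_t(Q_t)\le\frac1{16}\,b_t(Q_t).
\end{equation}
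Together with \eqref{eq:sandwich} and $Q_t\le\sum_{s=1}^T\epsilon_s^2$, this yields
\[
E\le\rho\,b_t(Q_t)\le\hbeta_t\le28\rho\,b_t(Q_t)\le28\rho B,
\]
which contains all the claims.

The second case of \eqref{eq:var} occurs only if $2^\ell<H$. Here $Q_t\le|\Psi_t|=\hV_t\le T$, so \eqref{eq:error} and \eqref{eq:sandwich} give $E\le\hbeta_t\le26\rho\,b_t(T)$. Finally, $\rho\le\frac12$ and $b_t(T)\le2\sqrt T\,b_t(0)\le2\sqrt T\,B$, so $\hbeta_t\le26\sqrt T\,B$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:count}}
\begin{proof}
By \eqref{eq:weights}, each update multiplies $\det\hS_s$ by $1+\|w_s\zb_s\|_{\hS_s^{-1}}^2=1+\rho^2$. We have $\hS_1=\rho^2\Ib$ and $\hS_{T+1}\preceq(\rho^2+4A^2T)\Ib$. Since $1/\rho\le2^L\le2T^{3/2}$,
\[
\tfrac12\rho^2|\Psi_{T+1}|\le|\Psi_{T+1}|\log(1+\rho^2)\le d\log(1+4A^2T/\rho^2)\le d\Lambda.\qedhere
\]
\end{proof}

\end{document}
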